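\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\bs}{{\bf S}}
\newcommand{\bi}{{\bf I}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\br}{{\bf r}}
\newcommand{\be}{{\bf e}}
\newcommand{\bb}{{\bf B}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{{\rm E}}
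\newcommand{\ri}{{\rm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title[Shrinkage under different covariances]{On the eigenvectors and optimal shrinkage of sample covariance matrices whose observations have different unknown covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bs_n$ be the sample covariance matrix of independent $p$-dimensional observations with unknown covariances $\bS_1,\dots,\bS_n$, and let $\bu_i$ be its eigenvectors. We assume that $p$ is comparable to $n$, that the $\bS_k$ are bounded in norm, and that a fourth moment condition holds for quadratic forms. The $\bS_k$ may be singular and unrelated to each other. We show that the array $\bu_i^*\bS_k\bu_i$ can be estimated consistently, on average over $k$ and over the eigenvalues above a slowly vanishing cutoff, although each population is observed once. This gives estimators of the individual covariances (on average over $k$) and of their mean which asymptotically attain the loss of the Ledoit--P\'ech\'e oracle, provided that $o(p)$ positive eigenvalues lie below the cutoff. In general no function of $\bs_n$ does so. The proof rests on a stability inequality for the deterministic equivalent that holds for all nonnegative definite $\bS_k$. The inequality also shows that, away from the origin, the deterministic equivalent always has a $1/3$-H\"older density, with bounds that do not depend on the $\bS_k$.
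\end{abstract}

\maketitle

\section{Introduction and motivation}

A limit theorem for a sample covariance matrix describes the data in terms of the population. Statistical work needs the opposite direction. Let $\by_1,\dots,\by_n\in\mathbb C^p$ be independent centered observations, and write
$$\bs_n=\frac1n\sum_{k=1}^n\by_k\by_k^*=\sum_{i=1}^p\lambda_i\bu_i\bu_i^*,$$
where $(\bu_i)$ is any measurably chosen orthonormal eigenbasis. When $p$ is comparable to $n$, the eigenvalue $\lambda_i$ is a biased estimate of the population variance in the direction $\bu_i$. Shrinkage methods keep the $\bu_i$ and correct the $\lambda_i$. They are compared with the following benchmark. Throughout, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{definition}
The \emph{oracle} $\bb^{\rm or}$ of a Hermitian matrix $\bb$ is the matrix closest to $\bb$ in Frobenius norm among the linear combinations of the $\bu_i\bu_i^*$ with $\lambda_i>0$ and of the projection onto $\ker\bs_n$. Its eigenvalue at such a $\bu_i$ is $\bu_i^*\bb\bu_i$.
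\end{definition}

Suppose that the observations share one covariance $\bS$ and that $p/n\to c$. \cite{LP} proved that local averages of $\bu_i^*\bS\bu_i$ near a point $\lambda>0$ converge to
\begin{equation}\label{LP}
\frac{\lambda}{|1-c-c\lambda m(\lambda)|^2},
\end{equation}
where $m$ is the boundary value of the limiting Stieltjes transform. This expression can be estimated from the sample eigenvalues, which is the basis of nonlinear shrinkage \citep{LW12,LW20}. \cite{DLY} and \cite{LinPan} treated individual eigenvectors, with much better rates than we obtain here, under high moment and regularity conditions. Related methods use cross-validation \citep{Lam,Bartz}, or treat rotationally invariant noise \citep{BABP}, labelled classes \citep{RTO} and variance components \citep{XJ}.

We study the case in which every observation has its own covariance.

\begin{definition}[DCM]\label{def}
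Independent centered vectors $\by_1,\dots,\by_n$, real or complex, with covariances $\bS_1,\dots,\bS_n$ follow the \emph{different correlation model} with constant $K\ge1$ if
\begin{itemize}
\item[(a)] $\|\bS_k\|\le K$ for all $k$;
\item[(b)] $\E|\by_k^*\bb\by_k-\tr\bS_k\bb|^2\le K\|\bb\|_F^2$ for all $k$ and all nonrandom $\bb$;
\item[(c)] $K^{-1}\le p/n\le K$.
\end{itemize}
\end{definition}

By Lemma \ref{quad}, this contains the data model of \cite{Yin}, in which $\by_k$ is a linear image of independent variables with bounded fourth moments. The model comes from multi-user wireless channels. \cite{Wagner}, under eight moments, and \cite{Yin}, under four, showed that $p^{-1}\tr(\bs_n-\zeta)^{-1}$ is asymptotically equal to $p^{-1}\tr\bQ(\zeta)$, where
\begin{equation}\label{DE}
\bQ(\zeta)=\Big(\frac1n\sum_{k=1}^n\frac{\bS_k}{1+e_k(\zeta)}-\zeta\bi_p\Big)^{-1},\qquad e_k(\zeta)=\frac1n\tr\bS_k\bQ(\zeta).
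\end{equation}
We write $F_n^0$ for the distribution with Stieltjes transform $p^{-1}\tr\bQ$. Further results of this kind are in \cite{BGC}, \cite{LC} and \cite{MWY}.

Two difficulties arise when one tries to use \eqref{DE} for inference. First, it contains $n$ unknown matrices, and only $n$ vectors are observed. Second, groups of observations may occupy different subspaces. Eigenvectors with nearly equal eigenvalues can then behave quite differently, so no formula in $\lambda_i$ alone can replace \eqref{LP}. The regularity theory of equations such as \eqref{DE} excludes this situation by a primitivity or flatness assumption \citep{AEK17,Alt,AEK19}, and so do related results on eigenvectors \citep{ER}. We make no such assumption.

Fix a cutoff $\tau$ and a bandwidth $\ell$ with
\begin{equation}\label{par}
0<\tau\le1,\qquad n^{-1/100}\le\ell\le\tau/10,
\end{equation}
and put
$$\cI=\{i:\tau<\sqrt{\lambda_i}\le1/\tau\},\qquad z_i=\ell\big\lceil\sqrt{\lambda_i}/\ell\big\rceil+\ri\ell,\qquad\zeta_i=z_i^2 .$$
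Thus $\zeta_i$ is a point of the upper half-plane $\mathbb C^+$ close to $\lambda_i$. The letter $C$ denotes constants depending only on $K$. Our first result describes the eigenvectors one at a time.

\begin{thm}\label{th1}
Under the DCM and \eqref{par}, every nonrandom Hermitian $\bb$ with $\|\bb\|\le1$ satisfies
$$\frac1p\E\sum_{i\in\cI}\Big|\bu_i^*\bb\bu_i-\frac1{n^2}\sum_{k=1}^n|\by_k^*\bu_i|^2\tr\big(\bS_k\bQ(\zeta_i)\bb\bQ(\zeta_i)^*\big)\Big|^2\le C\tau^{-15}\ell^{1/6}.$$
\end{thm}

For the oracle eigenvalues $d_{ik}=\bu_i^*\bS_k\bu_i$, the unknown matrices can be eliminated. Define
\begin{equation}\label{W}
W_{ik}=\frac{|\by_k^*\bu_i|^2}{|1-h_k(\zeta_i)|^2},\qquad h_k(\zeta)=\frac1n\by_k^*(\bs_n-\zeta\bi_p)^{-1}\by_k .
\end{equation}
A single $W_{ik}$ is noisy, so we average over observations with weights learned from the data. Let $\widehat\Lambda$ be the symmetric $n\times n$ matrix with zero diagonal and
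$$\widehat\Lambda_{kl}=\min\Big\{\frac1{n^4}\sum_{j\ne k,l}|\by_k^*\by_j|^2|\by_l^*\by_j|^2,\ \frac{\log n}n\Big\},\qquad k\ne l.$$
For $\delta>0$ let $\varphi(x)=x_+/(x_++\delta^6)$, and set
\begin{equation}\label{dhat}
\widehat\Pi=\varphi(\widehat\Lambda),\qquad\hat d_{ik}=\sum_{l=1}^nW_{il}\widehat\Pi_{lk},
\end{equation}
where $\varphi$ acts on the eigenvalues. The main result is the following.

\begin{thm}\label{th2}
Assume the DCM and \eqref{par}.

{\rm(i)} For all nonrandom $b_1,\dots,b_n\in[-1,1]$,
$$\frac1p\E\sum_{i\in\cI}\Big|\frac1n\sum_{k=1}^nb_kW_{ik}-\bu_i^*\Big(\frac1n\sum_{k=1}^nb_k\bS_k\Big)\bu_i\Big|\le C\tau^{-8}\ell^{1/12}.$$

{\rm(ii)} If $\ell\le\delta\le\tau/10$, then
$$\frac1{np}\E\sum_{k=1}^n\sum_{i\in\cI}\big|\hat d_{ik}-\bu_i^*\bS_k\bu_i\big|\le C\tau^{-8}\big(\delta^{1/12}+\delta^{-6}\ell^{1/12}\big).$$
\end{thm}

For example, take
\begin{equation}\label{tune}
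\ell=n^{-1/100},\qquad\delta=\ell^{1/73},\qquad\tau=\delta^{1/108}.
\end{equation}
For large $n$ the three bounds above are then $O(\tau)$. They tend to zero uniformly over the model.

\begin{remark}
The average of $h_k(\zeta)$ over $k$ equals $\frac pn\big(1+\frac\zeta p\tr(\bs_n-\zeta)^{-1}\big)$. If each $h_k$ is replaced by this average, $n^{-1}\sum_kW_{ik}$ becomes the empirical version of \eqref{LP}. Formula \eqref{W} instead corrects each observation by its own complex leverage. It has the form of the jackknife correction of \cite{MW} for heteroskedastic regression.
\end{remark}

The proofs need regularity of \eqref{DE} that is uniform in the $\bS_k$. This holds with no assumption on their size.

\begin{thm}\label{th3}
Let $p,n\ge1$, let $\bS_1,\dots,\bS_n$ be arbitrary nonnegative definite $p\times p$ matrices, and put $t_k=e_k/(1+e_k)$. For all $\zeta\in\mathbb C^+$,
\begin{equation}\label{univ}
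\sum_{k=1}^n|t_k(\zeta)|^2\le p,\qquad\sum_{k=1}^n|\zeta t_k'(\zeta)|\le8(n+p)\Big(\frac{|\zeta|}{\Im\zeta}\Big)^{2/3}.
\end{equation}
On $(0,\infty)$ the distribution $F_n^0$ has a density $\rho$, and for $x,y>0$,
$$x\rho(x)\le\frac1\pi\sqrt{\frac np},\qquad|x\rho(x)-y\rho(y)|\le25\Big(1+\frac np\Big)\Big|\log\frac xy\Big|^{1/3}.$$
\end{thm}

\begin{remark}
The Marchenko--Pastur density attains the bound on $x\rho(x)$ at $x=1+p/n$. The exponent $1/3$ is also optimal, since cubic root cusps occur even with a common covariance \citep{HHN}.
\end{remark}

\begin{remark}
Theorems \ref{th1} and \ref{th2} are averaged statements, and they do not treat eigenvalues below $\tau^2$. Their exponents are crude, and \eqref{tune} is not meant as a practical choice.
\end{remark}

Several ideas are borrowed. The matrix $F$ of Section \ref{s31} and the bound on its norm adapt an argument of \cite{AEK17}. The step that replaces their spectral gap is Proposition \ref{stab}. Bounding diagonal matrix elements by a time average is the usual route to quantum ergodicity; see \cite{AS} for graphs and \cite{CES} for the use of two resolvents. Squared inner products were used to compare covariances in \cite{CBG}, and \eqref{dhat} is related to the network smoothing of \cite{ZLZ}.

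Section 2 gives the consequences for covariance estimation. Section 3 contains the proofs, and Section 4 collects auxiliary lemmas.

\section{Applications of the main theorem}

\subsection{Application to covariance estimation}
Let $\overline\bS=n^{-1}\sum_k\bS_k$. We construct an estimator $\widehat\bS_k$ of $\bS_k$ with eigenvectors $\bu_i$ as follows.
\begin{description}
\item[Step 1] For $i\in\cI$, assign the value $\hat d_{ik}$ to $\bu_i$.
\item[Step 2] If there are other indices, assign them one common value, chosen so that the $p$ values sum to $\by_k^*\by_k$.
\item[Step 3] Replace each value by the nearest point of $[0,K]$.
\end{description}
An estimator $\widehat\bS$ of $\overline\bS$ is obtained in the same way, with $n^{-1}\sum_kW_{ik}$ in Step 1 and $\tr\bs_n$ in Step 2. The regret of an estimator $\widetilde\bb$ of $\bb$ is
$${\rm Reg}(\widetilde\bb,\bb)=\frac1p\E\big(\|\widetilde\bb-\bb\|_F^2-\|\bb^{\rm or}-\bb\|_F^2\big).$$
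Let $N_\tau$ be the number of eigenvalues of $\bs_n$ in $(0,\tau^2]$. This number is observable.

\begin{cor}\label{cor}
Under the DCM, with the choice \eqref{tune} and for all large $n$,
$${\rm Reg}(\widehat\bS,\overline\bS)+\frac1n\sum_{k=1}^n{\rm Reg}(\widehat\bS_k,\bS_k)\le C\Big(\tau+\frac{\E N_\tau}p\Big).$$
If $\bS_k\succeq\kappa\bi_p$ for all $k$, with $\kappa>0$, then $\E N_\tau\le Cp\tau(1+\kappa^{-1/2})$.
\end{cor}

The proof is in Section \ref{s37}. The benchmark is the best choice of eigenvalues for the given eigenvectors. We do not claim optimality among estimators that also change the eigenvectors.

\subsection{The sample covariance matrix is not enough}
Formula \eqref{LP} uses only $\bs_n$, whereas \eqref{W} uses the individual observations. This cannot be avoided.

\begin{prop}\label{imp}
There are $c_0>0$ and, for each multiple $n=p$ of $144$, a family of complex Gaussian DCMs with $K=4$, such that every estimator of $\overline\bS$ that is a function of $\bs_n$ has regret at least $c_0$ for some member of the family. On these families ${\rm Reg}(\widehat\bS,\overline\bS)\to0$ uniformly, under \eqref{tune}.
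\end{prop}

\begin{proof}
Let $q=144$, $n=qr$ and $a_j=1+j/q$ for $1\le j\le q$. Decompose $\mathbb C^n$ into orthogonal subspaces of dimension $r$, with projections $\mb P_1,\dots,\mb P_q$. Draw $r$ observations with covariance $a_j\mb P_j$ for each $j$. Almost surely the eigenvalues are positive and distinct, and each $\bu_i$ lies in one of the subspaces, with label $\sigma_i$ say. Hence $\overline\bS^{\rm or}=\overline\bS=q^{-1}\sum_ja_j\mb P_j$. The Marchenko--Pastur law for each block gives $\E N_\tau=o(p)$, so the last assertion follows from Corollary \ref{cor}.

The ordered eigenvalues of a square complex Wishart matrix of order $r$ have density $\det[\psi_a(x_b)]^2$. Here $\psi_a(x)=L_a(x)e^{-x/2}$, $0\le a<r$, are the Laguerre functions. By Hadamard's inequality the density is at most $\prod_bw(x_b)$, where $w=\sum_a\psi_a^2$ has integral $r$. The identity $L_a'=-\sum_{b<a}L_b$ gives $w'=-(\sum_a\psi_a)^2\le0$. Since $1\le a_j\le2$, the ordered eigenvalues of $n\bs_n$ and their labels have joint density at most $\prod_{i=1}^nw(x_i/2)$. The integral of this bound over ordered vectors is $(2r)^n/n!\le(2e/q)^n$.

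Now choose the decomposition by a Haar unitary matrix. The eigenprojections of $\bs_n$ are then independent of the eigenvalues and labels. Given an estimator $\widetilde\bS(\bs_n)$, let $\tilde\sigma_i$ be the index of the number $a_j/q$ closest to $\bu_i^*\widetilde\bS\bu_i$. Conditionally on the eigenprojections, $\tilde\sigma$ is a function of the eigenvalues. At most $2^nq^{n/2}$ label vectors differ from $\tilde\sigma$ in at most $n/2$ places. So $\sigma$ is one of them with probability at most $2^nq^{n/2}(2e/q)^n=(e/3)^n$. Otherwise $\|\widetilde\bS-\overline\bS\|_F^2\ge n/(8q^4)$. The regret, averaged over the decomposition, is therefore at least $(1-e/3)/(8q^4)$.
\end{proof}

\subsection{Application to multi-user channels and unlabelled samples}
In the setting of \cite{Wagner}, $\by_k$ is the channel of user $k$. If $\bu_i$ is used as a beam, $d_{ik}$ is the mean gain of that user under a fresh realization of the fading. Theorem \ref{th2}(ii) recovers this table of gains, on average over users and beams in $\cI$, from one noiseless observation of the channel matrix.

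The classification procedure of \cite{Yin} takes the covariances of two populations as known. Corollary \ref{cor} applies to such a mixed sample when the covariances, the labels and the number of populations are all unknown. It requires no separation between the populations.

\section{Proofs of the main theorems}

Put $\br_k=\by_k/\sqrt n$ and $\bC_k=\bS_k/n$. We work with singular values. For $z=E+\ri\eta\in\mathbb C^+$ define
$$m_k(z)=-\frac1{z(1+e_k(z^2))},\qquad\bM(z)=z\bQ(z^2),\qquad\bN(z)=\sum_km_k\bC_k .$$
Then \eqref{DE} reads
\begin{equation}\label{MDE}
-\bM^{-1}=z+\bN,\qquad-m_k^{-1}=z+\tr\bC_k\bM,
\end{equation}
and $t_k(z^2)=1+zm_k=-m_k\tr\bC_k\bM$. Since $\Im(z/(x-z^2))\ge0$ for $x\ge0$, Lemma \ref{exist} shows that $\mu_k:=\Im m_k>0$ and that $|m_k|,\|\bM\|\le1/\eta$. Taking imaginary parts in \eqref{MDE} gives
\begin{equation}\label{ward}
\begin{gathered}
\Im\bM=\bM(\eta+\Im\bN)\bM^*=\bM^*(\eta+\Im\bN)\bM,\\
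\mu_k/|m_k|^2=\eta+\tr\bC_k\Im\bM .
\end{gathered}
\end{equation}

\subsection{A stability inequality}\label{s31}
In this subsection and the next the $\bS_k$ are arbitrary. The linearization of \eqref{MDE} is governed by $I-T$, where $T$ is the complex symmetric matrix
$$T_{kl}=m_km_l\tr(\bC_k\bM\bC_l\bM).$$

\begin{prop}\label{stab}
Let $\nu_k=|\Im t_k(z^2)|$. For every $x\in\mathbb C^n$,
$$\Re\,x^*(I-T)x\ge\frac1{4p}\Big(\sum_k\nu_k|x_k|\Big)^2 .$$
\end{prop}

\begin{proof}
Let $\mathcal V$ be the block row and $\mathcal V'$ the block column with blocks $\sqrt{m_k}\,\bC_k^{1/2}$. The $np\times np$ matrix $\mathcal A=\mathcal V'\bM\mathcal V$ has rank at most $p$. Its $p\times p$ blocks satisfy
$$\tr A_{kk}=-t_k,\qquad\tr A_{kl}A_{lk}=T_{kl}.$$
Write $\mathcal A=\mathcal X+\ri\mathcal Y$ with $\mathcal X,\mathcal Y$ Hermitian. Then $\mathcal Y$ has rank at most $2p$, $|\tr Y_{kk}|=\nu_k$, and
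\begin{align*}
\Re T_{kl}&=\|X_{kl}\|_F^2-\|Y_{kl}\|_F^2,\\
F_{kl}&:=\tfrac12\big(\|A_{kl}\|_F^2+\|A_{lk}\|_F^2\big)=\|X_{kl}\|_F^2+\|Y_{kl}\|_F^2 .
\end{align*}
Let $f_k=\mu_k/|m_k|$. Since $\|A_{kl}\|_F^2=|m_km_l|\tr\bC_k\bM\bC_l\bM^*$, the identities \eqref{ward} give
$$\sum_lF_{kl}f_l\le|m_k|\tr\bC_k\Im\bM\le f_k.$$
For real $x$ and $\xi_k=x_k/f_k$ it follows that
\begin{equation}\label{schur}
\sum_kx_k^2\ge\frac12\sum_{k,l}F_{kl}f_kf_l(\xi_k^2+\xi_l^2)\ge x^{\sf T}Fx .
\end{equation}
Let $x^\pm$ be the positive and negative parts of $x$. The first inequality in \eqref{schur} yields
\begin{align*}
x^{\sf T}(I-\Re T)x&\ge\frac12\sum_{k,l}f_kf_l\Big[\|X_{kl}\|_F^2(\xi_k-\xi_l)^2+\|Y_{kl}\|_F^2(\xi_k+\xi_l)^2\Big]\\
&\ge2\sum_{k,l}(x_k^+x_l^++x_k^-x_l^-)\|Y_{kl}\|_F^2\\
&\ge\frac1p\Big(\sum_k\nu_kx_k^+\Big)^2+\frac1p\Big(\sum_k\nu_kx_k^-\Big)^2
\ge\frac1{2p}\Big(\sum_k\nu_k|x_k|\Big)^2 .
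\end{align*}
The third step is Lemma \ref{block} applied to $\mathcal Y$. For complex $x$, symmetry of $T$ shows that $\Re\,x^*(I-T)x$ is the sum of the values of this real form at $\Re x$ and $\Im x$. Adding the two bounds proves the claim.
\end{proof}

\subsection{The proof of Theorem \ref{th3}}
Apply Lemma \ref{block} to $\mathcal A$ with weights $|t_k|$, and use \eqref{schur}. This gives $(\sum|t_k|^2)^2\le p\sum|t_k|^2$, which is the first bound in \eqref{univ}. In particular the numbers $a_k=|zm_k|=|t_k-1|$ satisfy
\begin{equation}\label{asum}
\sum_ka_k\le n+\sqrt{np}.
\end{equation}

Let $\zeta=z^2$ with $z$ in the open first quadrant, and put $\theta=\Im\zeta/|\zeta|$. Differentiation of \eqref{MDE} gives the first identity below. The second follows from $\bM\bN\bM=-\bM-z\bM^2$:
$$\big[(I-T)(m'/m)\big]_k=m_k(\tr\bC_k\bM^2+1),\qquad\big[(I-T)\mb 1\big]_k=zm_k(\tr\bC_k\bM^2-1).$$
Hence $x_k=zm_k'/m_k-1$ solves $(I-T)x=2zm$. With $\Xi=\sum_ka_k|x_k|$, Proposition \ref{stab} gives
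$$\sum_k\nu_k|x_k|\le\sqrt{8p\Xi}.$$
The function $t_k$ maps $\mathbb C^+$ into its closure, so $|\zeta t_k'(\zeta)|\le\nu_k/\theta$ by the Schwarz--Pick lemma. Also $2\zeta t_k'(\zeta)=zm_k(x_k+2)$. Therefore $a_k|x_k|\le2\nu_k/\theta+2a_k$. Splitting the indices according to whether $\nu_k\ge\theta^{1/3}a_k$, we obtain
$$\Xi\le\theta^{-1/3}\sqrt{8p\Xi}+4\theta^{-2/3}\sum_ka_k,$$
and so
\begin{equation}\label{Xi}
\Xi\le8\theta^{-2/3}\Big(p+\sum_ka_k\Big).
\end{equation}
Thus $2\sum|\zeta t_k'|\le\Xi+2\sum a_k\le(13p+15n)\theta^{-2/3}$, which completes \eqref{univ}.

By \eqref{MDE},
$$\Phi(\zeta):=\frac1p\sum_kt_k(\zeta)=1+\frac\zeta p\tr\bQ(\zeta)=\int\frac{x\,dF_n^0(x)}{x-\zeta}.$$
We have $|\Phi|\le\sqrt{n/p}$. Stieltjes inversion gives the density and its upper bound. In the variable $\log\zeta=s+\ri\vartheta$ with $0<\vartheta\le1$, the derivative of $\Phi$ is at most $8(1+n/p)(2\vartheta/\pi)^{-2/3}$ in modulus. So $\Phi$ has boundary values on $(0,\infty)$, and $\Im\Phi(x)=\pi x\rho(x)$. If $h=|\log(x/y)|\le1$, integrate along three sides of the rectangle of height $h$ over $[\log x,\log y]$. This gives
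$$|\Phi(x)-\Phi(y)|\le56(\pi/2)^{2/3}(1+n/p)h^{1/3}\le25\pi(1+n/p)h^{1/3}.$$
For $h>1$ the upper bound on $x\rho(x)$ suffices. \qed

\subsection{Bounds on the deterministic quantities}
From now on we assume the DCM and \eqref{par}. Let $\mathcal G$ be the set of points $E_0+\ri\ell$ with $E_0\in\ell\mathbb Z\cap[\tau,\tau^{-1}+\ell]$. It contains $z_i$ for all $i\in\cI$ and has at most $2/(\tau\ell)$ elements. To each such point attach the box
$$\mathcal R=\{E+\ri\eta:|E-E_0|\le2\ell,\ 0<\eta\le\ell\}.$$
Fix a nonrandom Hermitian $\bb$ with $\|\bb\|\le1$ and nonrandom $b_k\in[-1,1]$, and define the real numbers
$$\beta_k(z)=\tr(\bC_k\bM\bb\bM^*),\qquad\alpha_k(z)=b_k|m_k|^{-2}-\beta_k(z).$$

\begin{lemma}\label{box}
For $z,z'\in\mathcal R$ we have $\|\bM\|_F\le C\sqrt n\,\tau^{-3}$, $|m_k|^{-1}\le C\tau^{-3}$, $|\alpha_k|+|\beta_k|\le C\tau^{-6}$, and
\begin{equation}\label{var}
\sum_k\mu_k(z)|\alpha_k(z)-\alpha_k(z')|\le Cn\tau^{-8}\ell^{1/6}.
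\end{equation}
\end{lemma}

\begin{proof}
In $\mathcal R$ we have $\tau/2\le|z|\le2/\tau$ and $\theta\ge\eta/|z|$. By \eqref{asum}, each of $\|\bN\|$, $\|\mathcal V\|^2$ and $\|\mathcal V'\|^2$ is at most $C/\tau$. By \eqref{schur}, $\|\mathcal A\|_F^2\le n$. Equation \eqref{MDE} implies
$$z^2\bM=-z+\bN+\bN\bM\bN=-z+\bN+\mathcal V\mathcal A\mathcal V'.$$
This proves the bound on $\|\bM\|_F$. The bounds on $m_k^{-1}$, $\beta_k$ and $\alpha_k$ follow from $\|\bC_k\|\le K/n$.

Next, $|z|^2\sum|m_k'|\le\Xi+\sum a_k$, so \eqref{Xi} gives $\sum|m_k'|\le Cn\tau^{-2}\eta^{-2/3}$. Join $z$ to $z'$ by two vertical segments and a horizontal one at height $\ell$. With $\omega=\tau^{-2}\ell^{1/3}$ we get
$$\sum_k|m_k(z)-m_k(z')|\le Cn\omega,\qquad\|\bN(z)-\bN(z')\|\le C\omega .$$
For nonzero complex $u,v$,
$$|u|\,\big||u|^{-2}-|v|^{-2}\big|\le|u-v|\big(|v|^{-2}+|uv|^{-1}\big).$$
So the terms $b_k|m_k|^{-2}$ contribute at most $Cn\tau^{-6}\omega$ to \eqref{var}.

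For the terms $\beta_k$, let $\mb U=\Im\bN(z)=\sum_k\mu_k(z)\bC_k$ and $\mb D=\bM(z)-\bM(z')$. For $u,v\in\{z,z'\}$,
$$\bM(u)-\bM(v)^*=\bM(v)^*\big[u-\bar v+\bN(u)-\bN(v)^*\big]\bM(u).$$
The bracket is within $C\omega$ of $2\ri\mb U$ in norm. Take traces and add the four identities, with sign $+$ for the pairs $(z,z)$, $(z',z')$ and sign $-$ for the other two. The left sides cancel, and we find
$$\|\mb U^{1/2}\mb D\|_F^2\le Cn\tau^{-6}\omega .$$
By the Cauchy--Schwarz inequality, $\sum_k\mu_k(z)|\beta_k(z)-\beta_k(z')|$ is at most
$$\|\mb U^{1/2}\mb D\|_F\big(\|\mb U^{1/2}\bM(z)\|_F+\|\mb U^{1/2}\bM(z')\|_F\big)\le Cn\tau^{-8}\ell^{1/6}.\qedhere$$
\end{proof}

\subsection{Approximation of one resolvent}
Let $\mb X=(\br_1,\dots,\br_n)$ and
$$\mb H=\begin{pmatrix}0&\mb X\\\mb X^*&0\end{pmatrix},\qquad\bG=(\mb H-z)^{-1}.$$
Let $\bJ$ be the inclusion of $\mathbb C^p$ as the first $p$ coordinates of $\mathbb C^{p+n}$, and let $\be_k$ be coordinate vector number $p+k$. Put
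$$\bR=\bJ^*\bG\bJ=z(\bs_n-z^2)^{-1},\qquad g_k=\be_k^*\bG\be_k .$$
Write $\bG_k$ and $\bR_k$ for the same matrices with $\br_k$ replaced by zero. All these quantities have norm at most $1/\eta$. The matrix $\bG-\bG_k$ has rank at most two, and $\be_k^*\bG_k\bJ=0$. Direct multiplication and the resolvent identity give
\begin{equation}\label{loo}
\begin{gathered}
-g_k^{-1}=z+\br_k^*\bR_k\br_k,\qquad\bG\be_k=g_k(\be_k-\bG_k\bJ\br_k),\\
\bG\bJ=\bG_k\bJ-\bG\be_k\br_k^*\bR_k,\qquad\br_k^*\bR=-zg_k\br_k^*\bR_k .
\end{gathered}
\end{equation}
In particular $1-h_k(z^2)=-zg_k(z)$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The next lemma is a quantitative form of the known approximation by \eqref{DE}.

\begin{lemma}\label{one}
Let $0<\eta\le1$ and $\varepsilon=n^{-1/2}\eta^{-11}$. For nonrandom $\mb A$ with $\|\mb A\|\le1$, each of
$$\|g_k-m_k\|_2,\qquad n^{-1}\|\tr\mb A(\bR-\bM)\|_2,\qquad\|\br_k^*\bR_k\mb A\br_k-\tr\bC_k\bM\mb A\|_2$$
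is at most $C\varepsilon$. In particular $\|g_k^{-1}-m_k^{-1}\|_2\le C\varepsilon$.
\end{lemma}

\begin{proof}
The rank bound and the Efron--Stein inequality give ${\rm Var}(\tr\mb A\bR)\le Cn\eta^{-2}$. Together with (b), this yields
\begin{equation}\label{conc}
\|\br_k^*\bR_k\mb A\br_k-\E\tr\bC_k\bR\mb A\|_2\le Cn^{-1/2}\eta^{-1}.
\end{equation}
Define $\tilde m_k=-(z+\E\tr\bC_k\bR)^{-1}$, $\tilde\mu_k=\Im\tilde m_k>0$ and $\widetilde\bM=-(z+\sum\tilde m_k\bC_k)^{-1}$. Then $\|g_k-\tilde m_k\|_2\le Cn^{-1/2}\eta^{-3}$. The last identity in \eqref{loo} gives
$$\tr\mb A(\bR-\widetilde\bM)=\sum_k\big[g_k\br_k^*\bR_k\mb A\widetilde\bM\br_k-\tilde m_k\tr\bC_k\bR\mb A\widetilde\bM\big].$$
Replace $g_k$ by $\tilde m_k$, integrate over $\br_k$, and use the rank bound. We obtain
\begin{equation}\label{bias}
|\E\tr\mb A(\bR-\widetilde\bM)|\le Cn^{1/2}\eta^{-5}.
\end{equation}
Consequently $-\tilde m_k^{-1}=z+\tr\bC_k\widetilde\bM+\gamma_k$, where $|\gamma_k|\le\gamma:=Cn^{-1/2}\eta^{-5}$.

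We claim that $|\tilde m_k-m_k|\le C\gamma\eta^{-4}$. This is trivial if $\gamma>\eta$, so assume $\gamma\le\eta$. Subtracting \eqref{MDE} gives
$$\tilde m_k-m_k=\tilde m_km_k\Big[\sum_l(\tilde m_l-m_l)\tr\bC_k\widetilde\bM\bC_l\bM+\gamma_k\Big].$$
Let $\Omega=\max_k|\tilde m_k-m_k|/\sqrt{\tilde\mu_k\mu_k}$. By the Cauchy--Schwarz inequality and the first line of \eqref{ward}, which also holds for $\widetilde\bM$, the sum over $l$ has modulus at most
$$\Omega\,(\tr\bC_k\Im\widetilde\bM)^{1/2}(\tr\bC_k\Im\bM)^{1/2}.$$
Since $\gamma\le\eta$, we have $\tr\bC_k\Im\widetilde\bM\le\tilde\mu_k/|\tilde m_k|^2$. Since $\tr\bC_k\Im\bM\le K^2/\eta$, we have
$$\tr\bC_k\Im\bM\le\frac{K^2}{K^2+\eta^2}\,\frac{\mu_k}{|m_k|^2}.$$
Both $|m_k|^2/\mu_k$ and $|\tilde m_k|^2/\tilde\mu_k$ are at most $1/\eta$. Hence $\Omega\le(1-\eta^2/C)\Omega+\gamma/\eta$, and the claim follows. It implies $\|\widetilde\bM-\bM\|\le C\gamma\eta^{-6}\le C\varepsilon$. Combining this with the variance bound, \eqref{conc} and \eqref{bias} proves the lemma.
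\end{proof}

\subsection{Two resolvents and individual eigenvectors}
For $i\in\cI$ let $s_i=\sqrt{\lambda_i}$ and $v_{ik}=\br_k^*\bu_i/s_i$. The vectors $\mb v_i=(v_{ik})_k$ are orthonormal. The vectors $(\bu_i,\mb v_i)/\sqrt2$ are orthonormal eigenvectors of $\mb H$ with eigenvalues $s_i$.

\begin{prop}\label{QE}
With $\bb_0=\bb-\sum_kb_k\bC_k$,
$$\E\sum_{i\in\cI}\Big|\bu_i^*\bb_0\bu_i+\sum_k|v_{ik}|^2\alpha_k(z_i)\Big|^2\le Cn\tau^{-15}\ell^{1/6}.$$
\end{prop}

\begin{proof}
Fix $z_0=E_0+\ri\ell\in\mathcal G$ and consider the nonrandom Hermitian matrix
$$\cB=\bb_0\oplus\diag(\alpha_k(z_0)),\qquad\|\cB\|\le C\tau^{-6}.$$
Take $z=E+\ri\eta$ with $|E-E_0|\le2\ell$ and $\eta=\ell^{7/2}$. By \eqref{par}, $\varepsilon\le\eta^3$. Define
$$\bZ=\bJ^*\bG^*\cB\bG\bJ,\qquad\bZ_k=\bJ^*\bG_k^*\cB\bG_k\bJ,\qquad q_k=\be_k^*\bG^*\cB\bG\be_k .$$
These are bounded by $C\tau^{-6}\eta^{-2}$, and $\bZ-\bZ_k$ has rank at most four. Moreover
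\begin{equation}\label{qk}
|q_k|\le\|\cB\|\,\|\bG\be_k\|^2\le C\tau^{-6}\,\Im g_k/\eta .
\end{equation}
We prove two relations between $\bZ$ and the $q_k$.

\emph{First relation.} The vector $\be_k$ is an eigenvector of $\cB$ and is orthogonal to $\bG_k\bJ\br_k$. So \eqref{loo} gives the identity
$$|g_k|^{-2}q_k=\alpha_k(z_0)+\br_k^*\bZ_k\br_k .$$
Lemmas \ref{box} and \ref{one} show that $\E\big||g_k|^{-2}-|m_k|^{-2}\big|\le C\tau^{-3}\varepsilon$. Taking expectations and using the rank bound, we get
\begin{equation}\label{rel1}
\E\tr\bC_k\bZ=|m_k(z)|^{-2}\,\E q_k+O(\tau^{-9}).
\end{equation}

\emph{Second relation.} From $\bG(\mb H-z)\bJ=\bJ$ and \eqref{MDE},
$$\bG\bJ=\bJ\bM-\sum_k\big(\bG\be_k\br_k^*+m_k\bG\bJ\bC_k\big)\bM .$$
From \eqref{loo},
$$\bJ^*\bG^*\cB\bG\be_k=-g_k\bZ_k\br_k-q_k\bR_k^*\br_k .$$
Insert the first formula for the right factor of $\bZ$, and then use the second. The result is
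\begin{align*}
\tr\bb\bZ={}&\tr\bb\bR^*\bb_0\bM+\sum_kq_k\,\br_k^*\bM\bb\bR_k^*\br_k\\
&+\sum_k\big[g_k\br_k^*\bM\bb\bZ_k\br_k-m_k\tr\bC_k\bM\bb\bZ\big].
\end{align*}
By Lemma \ref{one}, the first term has expectation $O(\|\bM\|_F^2+n\varepsilon/\eta)=O(n\tau^{-6})$. The same lemma, with $\mb A=\eta\bb\bM^*$ and complex conjugation, gives
$$\|\br_k^*\bM\bb\bR_k^*\br_k-\beta_k(z)\|_2\le C\varepsilon/\eta.$$
In each bracket, replacing $g_k$ by $m_k$ costs $O(\tau^{-6}\varepsilon\eta^{-3})$ in expectation. After this replacement the bracket has expectation $O(\tau^{-6}n^{-1}\eta^{-4})$, by the rank bound. Since $\varepsilon\le\eta^3$,
\begin{equation}\label{rel2}
\E\tr\bb\bZ=\sum_k\beta_k(z)\,\E q_k+O(n\tau^{-6}).
\end{equation}

\emph{Cancellation.} We have $\tr\cB\bG^*\cB\bG=\tr\bb_0\bZ+\sum_k\alpha_k(z_0)q_k$. By \eqref{rel1} and \eqref{rel2},
$$\E\tr\cB\bG^*\cB\bG=\sum_k\big(\alpha_k(z_0)-\alpha_k(z)\big)\E q_k+O(n\tau^{-9}).$$
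Now use \eqref{qk}, the bound $\E\Im g_k\le\mu_k(z)+C\varepsilon$, and \eqref{var}. They give
$$\eta\,\E\tr\cB\bG^*\cB\bG\le Cn\tau^{-14}\ell^{1/6}.$$
Apply Lemma \ref{window} to $\mb H$ and $\cB$, and take expectations. The indices with $z_i=z_0$ satisfy $|s_i-E_0|\le\ell$. So their contribution to the sum in the proposition is at most
$$Cn\tau^{-14}\ell^{7/6}+C\sqrt{\eta/\ell}\;n\tau^{-12}\le Cn\tau^{-14}\ell^{7/6}.$$
Summing over $z_0\in\mathcal G$ finishes the proof.
\end{proof}

\subsection{The proofs of Theorems \ref{th1} and \ref{th2}}
For $i\in\cI$ let $\kappa_i=s_i^2/|z_i|^2$. Then $1-C\ell/\tau\le\kappa_i\le1$.

\subsubsection{Theorem \ref{th1}}
The expression subtracted from $\bu_i^*\bb\bu_i$ in the theorem equals $\kappa_i\sum_k|v_{ik}|^2\beta_k(z_i)$. Replacing $\kappa_i$ by one changes it by at most $C\tau^{-7}\ell$. Now apply Proposition \ref{QE} with all $b_k=0$. \qed

\subsubsection{Theorem \ref{th2}{\rm(i)}}
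By \eqref{loo}, $W_{ik}=n\kappa_i|v_{ik}|^2|g_k(z_i)|^{-2}$. Put
$$W_{ik}^0=n|v_{ik}|^2|m_k(z_i)|^{-2},\qquad\phi_k=\max_{z\in\mathcal G}|g_k(z)^{-1}-m_k(z)^{-1}|.$$
Lemma \ref{one} gives $\E\phi_k^2\le C(\tau\ell)^{-1}n^{-1}\ell^{-22}\le Cn^{-3/4}$. Since $\sum_i|v_{ik}|^2\le1$,
\begin{align}
\sum_{i\in\cI}|W_{ik}-W_{ik}^0|&\le Cn\big(\tau^{-3}\phi_k+\phi_k^2+\tau^{-7}\ell\big),\label{WW}\\
\sum_{i\in\cI}W_{ik}&\le Cn\big(\tau^{-6}+\phi_k^2\big).\label{col}
\end{align}
Proposition \ref{QE} with $\bb=0$ and the Cauchy--Schwarz inequality prove (i) with $W^0$ in place of $W$. By \eqref{WW}, the replacement costs at most $C\tau^{-7}\ell$. \qed

\subsubsection{Convergence of the weights}
Let $\Gamma=(\tr\bC_k\bC_l)_{k,l}$. This matrix is nonnegative definite, with entries in $[0,C/n]$. Put $\Pi=\varphi(\Gamma^2)$. We show that
\begin{equation}\label{Pi}
\E\|\widehat\Pi-\Pi\|_F\le C\delta^{-6}n^{-1/4}\sqrt{\log n}.
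\end{equation}

Fix $k\ne l$. For $j\ne k,l$ let $X_j=|\br_k^*\br_j|^2|\br_l^*\br_j|^2$, and let $\E_j$ denote integration over $\br_j$. By (a) and (b), $\E|\br_k^*\mb a|^4\le Cn^{-2}\|\mb a\|^4$ for each fixed vector $\mb a$. Let $\mathcal E_j$ be the event $\|\br_j\|^2\le2K^2$. As $\E\|\br_j\|^2\le K^2$, conditioning on $\br_j$ gives
$$\E X_j^2\mb 1_{\mathcal E_j}\le Cn^{-4},\qquad\E X_j\mb 1_{\mathcal E_j^c}\le Cn^{-2}\,{\rm Var}(\|\br_j\|^2)\le Cn^{-3}.$$
The pairs $(X_j,\mb 1_{\mathcal E_j})$ are independent given $\br_k,\br_l$. Hence
$$\E\Big|\sum_j(X_j-\E_jX_j)\Big|\le Cn^{-3/2}.$$
Next,
$$\E_jX_j=(\br_k^*\bC_j\br_k)(\br_l^*\bC_j\br_l)+\br_k^*\mb L\br_k,\qquad\mb L=\E_j\big[(\br_j\br_j^*-\bC_j)|\br_l^*\br_j|^2\big].$$
By (b), the product is within $Cn^{-5/2}$ of $\Gamma_{kj}\Gamma_{jl}$ in $L^1$. For any matrix $\mb A$, the number $\tr\mb A\mb L$ is the covariance of two quadratic forms in $\br_j$. So (b) gives $\|\mb L\|_F\le Kn^{-2}\|\br_l\|^2$. The Hermitian matrix $\mb L$ is independent of $\br_k$, and therefore
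$$\E|\br_k^*\mb L\br_k|\le\E\tr\bC_k|\mb L|\le\|\bC_k\|_F\,\E\|\mb L\|_F\le Cn^{-5/2}.$$
Altogether $\E|\sum_jX_j-(\Gamma^2)_{kl}|\le Cn^{-3/2}$.

For large $n$ we have $0\le(\Gamma^2)_{kl}\le n^{-1}\log n$. The truncation in $\widehat\Lambda$ then only reduces the error, and bounds it by $n^{-1}\log n$. The diagonal contributes $O(1/n)$ to the squared Frobenius norm. Thus
$$\E\|\widehat\Lambda-\Gamma^2\|_F^2\le Cn^{-1/2}\log n,$$
and bounded $n$ is absorbed in $C$. The function $\varphi$ has Lipschitz constant $\delta^{-6}$, so \eqref{Pi} follows from Lemma \ref{lip}.

\subsubsection{Completion of the proof of Theorem \ref{th2}}
Regard $W$, $D=(d_{ik})$ and $\widehat D=(\hat d_{ik})$ as matrices with rows indexed by $\cI$. Let $[A]=(np)^{-1}\E\sum_{i,k}|A_{ik}|$. We estimate the three terms in
$$\widehat D-D=W(\widehat\Pi-\Pi)+(W-D)\Pi-D(I-\Pi).$$

Since $\|\widehat\Pi-\Pi\|\le1$, each row of $\widehat\Pi-\Pi$ has absolute sum at most $\sqrt n$. By \eqref{col} and \eqref{Pi},
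$$[W(\widehat\Pi-\Pi)]\le C\tau^{-6}\,\E\|\widehat\Pi-\Pi\|_F+Cn^{-1/2}\sum_k\E\phi_k^2\le C\tau^{-6}\delta^{-6}\ell .$$

The columns of $\Gamma$ have norm at most $Cn^{-1/2}$, and $\Pi=\Gamma(\Gamma^2+\delta^6)^{-1}\Gamma$. So $|n\Pi_{lk}|\le C\delta^{-6}$. Part (i), applied to each column of $n\Pi$, gives
$$[(W-D)\Pi]\le C\tau^{-8}\delta^{-6}\ell^{1/12}.$$

For the last term we use Proposition \ref{QE} with bandwidth $\delta$ in place of $\ell$, which \eqref{par} allows. Let $\bM_i$ be the value of $\bM$ at the corresponding grid point, and put
$$\boldsymbol\Theta_i=\bM_i^*\Big(\sum_k|v_{ik}|^2\bC_k\Big)\bM_i,\qquad D^0_{ij}=\tr\bS_j\boldsymbol\Theta_i .$$
Taking $\bb=\bS_j/K$ and $b_k=0$, and summing over $j$, we get
$$\E\|D-D^0\|_F^2\le Cn^2\tau^{-15}\delta^{1/6}.$$
Let $\boldsymbol\Delta_j=\bS_j-\sum_l\Pi_{lj}\bS_l$. The Gram matrix $(\tr\boldsymbol\Delta_j\boldsymbol\Delta_l)$ equals $n^2(I-\Pi)\Gamma(I-\Pi)$. Its norm is at most $n^2\delta^3$, because $x\delta^6/(x^2+\delta^6)\le\delta^3$. By Lemma \ref{box},
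$$\|\boldsymbol\Theta_i\|_F\le Kn^{-1}\|\bM_i\|\,\|\bM_i\|_F\le Cn^{-1/2}\tau^{-3}\delta^{-1}.$$
Hence
$$\|D^0(I-\Pi)\|_F^2=\sum_{i\in\cI}\sum_j|\tr\boldsymbol\Delta_j\boldsymbol\Theta_i|^2\le n^2\delta^3\sum_{i\in\cI}\|\boldsymbol\Theta_i\|_F^2\le Cn^2\tau^{-6}\delta .$$
As $\|I-\Pi\|\le1$, we conclude that $[D(I-\Pi)]\le C\tau^{-8}\delta^{1/12}$. The three estimates prove (ii). \qed

\subsection{The proof of Corollary \ref{cor}}\label{s37}
The estimator $\widehat\bS_k$ lies in the linear space that defines the oracle. By Pythagoras, its regret is $p^{-1}\E\|\widehat\bS_k-\bS_k^{\rm or}\|_F^2$. Both matrices are diagonal in the basis $(\bu_i)$, with entries in $[0,K]$. So the squared norm is at most $K$ times the sum of the absolute differences of these entries, and Step 3 does not increase that sum.

Let $N'$ be the number of $i\notin\cI$ with $\lambda_i>0$. Then $N'\le N_\tau+\tau^2\tr\bs_n$. Replacing the oracle entries outside $\cI$ by their average changes them by at most $2KN'$ in total. In view of Step 2, the sum in question is therefore at most
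$$2\sum_{i\in\cI}|\hat d_{ik}-d_{ik}|+|\by_k^*\by_k-\tr\bS_k|+2KN'.$$
Now use Theorem \ref{th2}(ii), condition (b) and $\E\tr\bs_n\le Kp$. The argument for $\widehat\bS$ is the same, with part (i).

For the last assertion take $z=\ri\tau$. Then $m_k=\ri\mu_k$. With $\bar\mu=n^{-1}\sum\mu_k$, equation \eqref{MDE} gives $\Im\bM\preceq(\kappa\bar\mu)^{-1}\bi_p$. The matrices $\mb X\mb X^*$ and $\mb X^*\mb X$ have the same positive eigenvalues. So $N_\tau$ is bounded both by $2\tau\,\Im\tr\bR$ and by $2\tau\sum_k\Im g_k$. By Lemma \ref{one},
$$\E N_\tau\le2\tau\min\Big\{\frac p{\kappa\bar\mu},\,n\bar\mu\Big\}+Cn\tau\le2\tau\sqrt{\frac{np}\kappa}+Cn\tau .$$
This completes the proof. \qed

\section{Lemmas}

\begin{lemma}[\citealp{BS}, Lemma B.26]\label{quad}
Let $\mb x$ have independent centered entries with variance one and fourth moments at most $\nu$. Then $\E|\mb x^*\mb A\mb x-\tr\mb A|^2\le C_0\nu\|\mb A\|_F^2$ for every nonrandom $\mb A$, where $C_0$ is an absolute constant.
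\end{lemma}

\begin{lemma}[\citealp{Wagner}, Theorem 1]\label{exist}
For nonnegative definite $\bS_1,\dots,\bS_n$, the system \eqref{DE} on $\mathbb C\setminus[0,\infty)$ has a unique solution in which every $e_k$ is the Stieltjes transform of a finite nonnegative measure on $[0,\infty)$.
\end{lemma}

\begin{lemma}\label{block}
If a block matrix $(A_{kl})$ with square blocks has rank at most $r$, and $x_k\ge0$, then
$$\Big(\sum_kx_k|\tr A_{kk}|\Big)^2\le r\sum_{k,l}x_kx_l\|A_{kl}\|_F^2 .$$
\end{lemma}

\begin{proof}
Multiply the block rows of $(\sqrt{x_kx_l}A_{kl})$ by unimodular scalars so that the diagonal blocks have nonnegative traces. The resulting matrix has rank at most $r$. So its squared trace is at most $r$ times its squared Frobenius norm.
\end{proof}

\begin{lemma}\label{window}
Let $\mb H$ and $\cB$ be Hermitian, and let $(\mb w_a)$ be an orthonormal eigenbasis of $\mb H$ with eigenvalues $x_a$. Let $\chi:\mathbb R\to[0,1]$ be $1/\ell$-Lipschitz, equal to one on $[E_0-\ell,E_0+\ell]$ and zero outside $[E_0-2\ell,E_0+2\ell]$. With $\bG=(\mb H-E-\ri\eta)^{-1}$,
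$$\sum_{a:\,|x_a-E_0|\le\ell}|\mb w_a^*\cB\mb w_a|^2\le\frac\eta\pi\int\chi(E)\tr(\cB\bG^*\cB\bG)\,dE+2\sqrt{\frac\eta\ell}\,\|\cB\|_F^2 .$$
\end{lemma}

\begin{proof}
The first term on the right equals $\sum_{a,b}|\mb w_a^*\cB\mb w_b|^2k(x_a,x_b)$, where
$$k(x,y)=\Re\,\frac\eta\pi\int\frac{\chi(E)\,dE}{(x-E-\ri\eta)(y-E+\ri\eta)}.$$
If $\chi(E)$ is replaced by $\chi(x)$, this becomes $4\eta^2\chi(x)/((x-y)^2+4\eta^2)$. That expression is nonnegative and equals $\chi(x)$ when $x=y$. By the Cauchy--Schwarz inequality, the replacement changes $k$ by at most
$$\Big(\frac\eta\pi\int\min(\ell^{-2},t^{-2})\,dt\Big)^{1/2}\le2\sqrt{\eta/\ell}.\qedhere$$
\end{proof}

\begin{lemma}\label{lip}
If $\varphi:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $\mb A,\mb A'$ are Hermitian, then $\|\varphi(\mb A)-\varphi(\mb A')\|_F\le L\|\mb A-\mb A'\|_F$.
\end{lemma}

\begin{proof}
In terms of eigenpairs $(x_a,\mb w_a)$ and $(x_b',\mb w_b')$, the square of the left side is $\sum_{a,b}|\varphi(x_a)-\varphi(x_b')|^2|\mb w_a^*\mb w_b'|^2$. Compare with the same formula for the identity function.
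\end{proof}

\end{document}
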